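\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{indentfirst}
\usepackage{hyperref}
\title{NP-Hardness of Contraction Ordering on Series-Parallel\\ and Planar Tensor Networks with Free Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how simple a tensor network can be while its optimal contraction sequence remains hard to find. Minimizing the cost of the most expensive step (CMS) is polynomial on trees, and the known hardness proofs use complete graphs or expanders. We prove that CMS with free indices is strongly NP-complete on series-parallel networks, already when two tensors are joined by parallel paths of length at most three. Without free indices, we give a polynomial algorithm for treewidth two and prove strong NP-completeness for treewidth three. This determines the treewidth at which each version becomes hard. Finally, CMS with free indices is NP-complete on planar networks whose tensors have at most three indices, each of dimension two. On such networks with $N$ tensors, the least cost can be approximated in polynomial time within a factor $2^{O(\sqrt N)}$, but not within $2^{N^{1/2-\varepsilon}}$ for any fixed $\varepsilon>0$ unless $\mathrm P=\mathrm{NP}$.
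\end{abstract}

\section{Introduction}

Tensor networks are a standard tool for describing many-body states \cite{orus} and for simulating quantum circuits \cite{ms}. A network is evaluated by merging two tensors at a time, and the choice of sequence can change the cost by an exponential factor. One may minimize either the total number of multiplications or the number in the most expensive step. Following Xu, Zhang, Liang, Deng, Xie and Li \cite{xu23}, we call these problems OMS and CMS, and we write CMS-0 for CMS without free indices.

OMS has long been known to be NP-hard \cite{lam}, and it stays so on trees \cite{xu23}. CMS, in contrast, is polynomial on trees, even with free indices \cite{xu19}. The main theorem of \cite{xu23} is that CMS is NP-hard in general. Its proof encodes a partition problem in a complete graph, and it needs the \emph{logarithms} of the dimensions to be written in binary. A much stronger statement follows from a recent theorem of Bonnet \cite{bonnet}: treewidth is NP-hard to approximate within any constant factor on cubic bipartite graphs. By the correspondence between contraction and the treewidth of line graphs \cite{ms,hw,ogorman}, the same holds for the optimal exponent in CMS-0 on cubic networks of dimension two.

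These results leave a wide range of networks unclassified. Bonnet's graphs are assembled from expanders, whereas many networks in applications are planar or close to trees. Indeed, \cite{xu23} asks where the boundary between easy and hard instances lies. Does the algorithm for trees extend to bounded treewidth? Is the problem easy on planar networks, at least when all tensors are small?

We show that for CMS both answers are negative unless $\mathrm P=\mathrm{NP}$. Firstly, CMS is strongly NP-complete on networks made of two tensors joined by parallel paths of length at most three (Theorem 7). These networks are series-parallel, and deleting one tensor leaves a tree. Secondly, CMS-0 is polynomial on all networks of treewidth at most two (Theorem 4), which contains the polynomial solvability of CMS on trees as a special case. Together these give the complete classification by treewidth in Table \ref{tab}. Thirdly, CMS is NP-complete on planar networks in which each tensor has at most three indices, all of dimension two. On this class we locate the best polynomial-time approximation ratio, for both CMS and OMS, between $2^{N^{1/2-\varepsilon}}$ and $2^{O(\sqrt N)}$, assuming $\mathrm P\ne\mathrm{NP}$ (Theorem 10).

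\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
Treewidth at most & $1$ & $2$ & $k\ge3$\\ \hline
CMS & polynomial \cite{xu19} & \textbf{strongly NP-complete} & \textbf{strongly NP-complete}\\
CMS-0 & polynomial \cite{xu19} & \textbf{polynomial} & \textbf{strongly NP-complete}
\end{tabular}
\caption{Complexity by treewidth. The bold entries are proved here.}
\label{tab}
\end{table}

Our planar instances use free indices, so they do not settle planar CMS-0, a question recorded in \cite{li}. Our gaps are additive in the exponent. They hold on classes that \cite{bonnet} does not reach, but they do not imply its multiplicative gap.

The closest precedent in method is the work of Monien and Sudborough \cite{mosu}, who proved cutwidth hard on weighted trees and then on planar graphs of degree three. Cutwidth concerns linear orders, while we must control arbitrary contraction trees. Other borrowed ideas are credited where they are used. The proofs are in the appendix.

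\section{Definitions and Terminologies}

We use the logarithmic weights of \cite{xu23}, with base two.

\textbf{Tensor Network}: a simple graph $G$ on a set $V$ of $N$ vertices (tensors), with positive integer edge weights $w$ and nonnegative integer vertex weights $f$. An edge of weight $k$ stands for $k$ \emph{dummy indices} shared by its ends. A vertex of weight $k$ carries $k$ \emph{free indices}. Every index has dimension two. Let $w(X,Y)$ be the total weight of the edges between disjoint sets $X$ and $Y$, and put
$$d(X)=f(X)+w(X,V\setminus X).$$
The \emph{order} of a tensor $v$ is $d(v)$. The network is \emph{closed} if $f=0$. It is a \emph{unit network} if all its weights are at most $1$. Planarity and treewidth refer to the underlying graph. By \emph{series-parallel} we mean treewidth at most two.

\textbf{Contraction Sequence}: initially every vertex is a \emph{group}. A \emph{step} $(X,Y)$ replaces two current groups, adjacent or not, by their union. A sequence ends when one group is left. The groups that occur in it, including the singletons and $V$, form a rooted binary tree. In particular, any two of them are nested or disjoint.

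\textbf{Time Power}: the three \emph{parts} of a step $(X,Y)$ are $X$, $Y$ and $V\setminus(X\cup Y)$. The step \emph{involves} all dummy indices between different parts and all free indices in $X\cup Y$. Their number is its time power:
\begin{equation}\label{pt}
P_T(X,Y)=d(X\cup Y)+w(X,Y)=\tfrac12\bigl(d(X)+d(Y)+d(X\cup Y)\bigr).
\end{equation}
For a sequence $Q$, let $P_T(Q)$ be the maximum over its steps, or $0$ if it has none. Let $c(G)$ be the minimum of $P_T(Q)$. More generally, $c_G(X)$ is the least time power needed to contract a nonempty set $X$ into one group inside $G$. If $LG$ denotes $G$ with all weights multiplied by $L$, then $c(LG)=Lc(G)$.

\textbf{Time Complexity and Operation Number}: the time complexity of $Q$ is $2^{P_T(Q)}$. Its operation number $OPN(Q)$ is the sum of $2^{P_T(X,Y)}$ over its steps. For $N\ge2$,
\begin{equation}\label{opn}
2^{P_T(Q)}\le OPN(Q)\le N\,2^{P_T(Q)}.
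\end{equation}

\textbf{CMS, CMS-0 and OMS}: CMS asks for a sequence of least time complexity, and CMS-0 is its restriction to closed networks. OMS asks for a sequence of least operation number. NP-completeness refers to deciding whether $c(G)\le K$, which is clearly in NP. Weights are written in binary. \emph{Strong} NP-completeness means that they may be written in unary, so that every index is listed separately.

\textbf{Closure}: the closed network $G^+$ obtained by adding a vertex $r$ and turning each free index at $v$ into a dummy index between $v$ and $r$.

We use one fact from \cite[Theorems 1--3]{xu23}; see also \cite{ogorman}. If $H$ is closed and has at least three vertices, then
\begin{equation}\label{root}
c(H)=c_H(V\setminus\{r\})\qquad\text{for every }r\in V.
\end{equation}
The reason is that the time power of a step is then symmetric in its three parts, and the last step costs no more than the preceding one. Hence the tree of a sequence can be rerooted next to $r$ without changing $P_T$. In particular, $c(G^+)=c(G)$ whenever $G$ has at least two vertices.

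\section{Proof of Two Comparison Principles}

This section gives two ways to derive one sequence from another. The first is a form of the familiar monotonicity of congestion under immersions. View a network as a multigraph with one edge for each dummy index. A \emph{route} is a path in this multigraph, possibly together with one free index at an end of the path.

\textbf{Theorem 1}: Let $G$ and $G'$ be networks, let $Q'$ be a sequence of $G'$, and let $X_v$, for $v\in V(G)$, be pairwise disjoint groups of $Q'$. Suppose that each index of $G$ is assigned a route in $G'$ so that:
\begin{enumerate}
\item no two routes share an index;
\item the route of a dummy index between $u$ and $v$ meets $X_u$ and $X_v$;
\item the route of a free index at $v$ meets $X_v$ and includes a free index.
\end{enumerate}
Then $c(G)\le P_T(Q')$.

The second is the standard uncrossing argument for minimum cuts, as in \cite{gh}.

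\textbf{Theorem 2}: Let $\emptyset\ne Y\subseteq X\subseteq V(G)$. If $d(Y)\le d(Z)$ whenever $Y\subseteq Z\subseteq X$, then $c_G(Y)\le c_G(X)$.

\section{Why CMS-0 is Easy on Series-Parallel Networks}

The algorithm divides a network along cuts that cannot spoil optimality, in the spirit of safe separators for treewidth \cite{bk}.

\textbf{Definition (Split)}: A split of a closed network $H$ is a partition $(X,Y)$ of its vertices such that each side induces a connected graph on at least two vertices, and $c_H(X),c_H(Y)\le c(H)$.

\textbf{Theorem 3}: Let $H$ be a connected closed network of treewidth at most two. If $H$ has at least four vertices and is not a star, then a split of $H$ can be found in polynomial time.

Any minimum $s$--$t$ cut with at least two vertices on each side is a split. When there is no such cut, we show that deleting a tensor of largest order leaves a forest. A lightest cut of this forest then supplies the split.

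\textbf{Theorem 4}: CMS-0 is solvable in polynomial time on networks of treewidth at most two.

The closure of a forest has treewidth at most two, so this includes CMS on forests.

\section{Proof of NP-Hardness on Series-Parallel Networks}

We first state an auxiliary scheduling problem, and then express it as a contraction problem.

\textbf{Definition (Job-Selection)}: We are given $n\ge1$ jobs and a target $\Pi$. Job $j$ has a profit $\pi_j$ and consists of one or two tasks. Each task $v$ has a size $p(v)$ and a deadline $\delta(v)$. All numbers are positive integers. A set $J$ of jobs is \emph{on time} if, for every $\theta\ge0$, its tasks with deadline at most $\theta$ have total size at most $\theta$. The question is whether some on-time set has total profit $\pi(J)\ge\Pi$.

The next statement is a variant of classical hardness results for scheduling chains \cite{lrk}. We prove it in the form that we need. ETH denotes the Exponential Time Hypothesis.

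\textbf{Theorem 5}: Job-Selection with numbers bounded by a polynomial in $n$ is NP-hard, and under ETH it has no $2^{o(n)}$-time algorithm. With binary numbers, it is NP-hard even if every job has one task.

\textbf{Definition (Two-Hub Network)}: a network whose graph consists of two vertices $a,b$ and internally disjoint $a$--$b$ paths, each with one or two inner vertices.

\textbf{Theorem 6}: From a Job-Selection instance one can construct, in polynomial time, a two-hub network $G$ and an integer $K$ such that $c(G)\le K$ if and only if the answer is yes. The paths of $G$ are the jobs, and their inner vertices are the tasks. Every vertex satisfies $f(v)\ge1$ and $d(v)<K$. Moreover, $K$ is bounded by a polynomial in $n$ and the largest number of the instance.

The idea is to give $a$ so many free indices that only the steps containing $a$ matter. Heavy edges force the group of $a$ to grow along the paths, one path per step, and to meet $b$ only in the last step. Absorbing a task raises the order of this group by the size of the task. Such a step is affordable exactly when the task meets its deadline. The last step is affordable exactly when the absorbed jobs have enough profit. This yields our main theorem.

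\textbf{Theorem 7}: CMS is strongly NP-complete on two-hub networks. Under ETH it has no $2^{o(N)}$-time algorithm on them, even with weights polynomial in $N$. With binary weights, it is NP-complete already on the complete bipartite graphs $K_{2,n}$.

Dynamic programming over subsets solves every instance with $3^NN^{O(1)}$ arithmetic operations. Under ETH, the restriction to two-hub networks therefore saves at most a constant factor in the exponent.

\textbf{Corollary 1}: Fix $k\ge1$. On networks of treewidth at most $k$, CMS is polynomial if $k=1$ and strongly NP-complete if $k\ge2$. CMS-0 is polynomial if $k\le2$ and strongly NP-complete if $k\ge3$.

Since the weights are small, we can remove them and amplify the gap by scaling. Similar amplification is used for treewidth in \cite{bghk}, and for the passage from CMS to OMS in \cite{xu23}.

\textbf{Theorem 8}: Fix $0<\varepsilon<1$ and assume $\mathrm P\ne\mathrm{NP}$. On series-parallel unit networks with free indices, no polynomial-time algorithm always finds a sequence whose time complexity is within a factor $2^{N^{1-\varepsilon}}$ of the optimum. The same holds for the operation number.

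Such a network has at most $3N$ indices, so every sequence is within a factor $2^{O(N)}$.

\section{Proof of NP-Hardness on Planar Networks of Order Three}

Two-hub networks are planar, but their tensors have large order. We now replace each tensor by a wall, a device also used in \cite{mosu,cubic}. The difficulty is that a sequence need not finish one wall before it starts another. We therefore make each wall so tall that sweeping across it uses almost the whole budget. Any cheap sequence then contains disjoint groups, one for each wall, to which Theorem 1 applies.

\textbf{Theorem 9}: Let $K,L$ be positive integers, and let $G$ be a planar network with $f(v)\ge1$ and $d(v)\le K$ for all $v\in V$. In time polynomial in $|V|$, $K$ and $L$, one can construct a planar unit network $G'$ with $2|V|K(K+1)L^2$ tensors, each of order at most three, such that
$$c(G)\le K\ \Longrightarrow\ c(G')\le KL+4,\qquad\quad c(G)>K\ \Longrightarrow\ c(G')\ge KL+L.$$

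\textbf{Theorem 10}: Consider planar unit networks, with free indices allowed, whose $N$ tensors have order at most three.
\begin{enumerate}
\item CMS is NP-complete on these networks, even when the graph is a subgraph of the square grid.
\item Fix $0<\varepsilon<1/2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a sequence whose time complexity is within a factor $2^{N^{1/2-\varepsilon}}$ of the optimum. The same holds for the operation number.
\item A factor $2^{O(\sqrt N)}$ is achievable in polynomial time for both costs.
\end{enumerate}

The third part is the usual application of planar separators \cite{lt,kourtis}. We include it because it shows that the exponent $1/2$ in the second part is best possible.

\section{Conclusion and Open Problems}

Contraction ordering is hard on very simple graphs. CMS becomes strongly NP-complete at treewidth two, and CMS-0 at treewidth three; both are polynomial below these values. With free indices, hardness also persists on planar networks whose tensors have at most eight entries.

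Several questions remain. The first is planar CMS-0. Our construction does not apply to it, because the closure of our two-hub network contains $K_{3,n}$ as a minor. Secondly, Theorem 7 shows that CMS with binary weights is hard on every class containing all the graphs $K_{2,n}$. Is it polynomial on every minor-closed class that omits one of them, for instance on outerplanar graphs? Finally, our results do not exclude a polynomial-time approximation scheme for the time power on networks of bounded treewidth.

\newpage
\section*{Appendix}

\textbf{I Proof of Theorem 1}:

\textit{Proof}: For a group $X'$ of $Q'$, put $\sigma(X')=\{v:X_v\subseteq X'\}$. Keep the steps $(X',Y')$ for which both $\sigma(X')$ and $\sigma(Y')$ are nonempty. In the tree of $Q'$, these are the branching nodes of the subtree joining the root to the pairwise incomparable nodes $X_v$. Hence the steps $(\sigma(X'),\sigma(Y'))$ form a sequence $Q$ of $G$.

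Fix a kept step $(X',Y')$. No $X_v$ contains $X'\cup Y'$, since that union contains two of the chosen groups. As groups are nested or disjoint, each $X_v$ lies within one part of the step. This part corresponds to the part of $v$ in the step of $Q$.

Consider an index involved in the step of $Q$. If it is a dummy index, its route meets two parts of $(X',Y')$, and so contains an involved dummy index. If it is a free index, its route meets $X'\cup Y'$. Either the route meets two parts, or it lies within $X'$ or $Y'$, in which case its free index is involved. The routes share no index, so $P_T(\sigma(X'),\sigma(Y'))\le P_T(X',Y')$. $\blacksquare$

\bigskip
\textbf{II Proof of Theorem 2}:

\textit{Proof}: The function $d$ is submodular, being a cut function plus an additive function. For $T\subseteq X$, the hypothesis gives
$$d(T\cap Y)\le d(T)+d(Y)-d(T\cup Y)\le d(T).$$
Take an optimal contraction of $X$. Replace each step $(T,U)$ by $(T\cap Y,U\cap Y)$, and omit it if one of these sets is empty. The resulting steps contract $Y$. By the last expression in (\ref{pt}), no time power increases. $\blacksquare$

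\bigskip
\textbf{III Proof of Theorem 3}:

\textit{Proof}: Call a cut \emph{nontrivial} if both sides have at least two vertices. We can test in polynomial time whether some pair $s,t$ has a nontrivial minimum $s$--$t$ cut. It suffices to compare, for all distinct $s,s',t,t'$, the minimum cut between $\{s,s'\}$ and $\{t,t'\}$ with that between $s$ and $t$.

\emph{Case 1: there is a nontrivial minimum $s$--$t$ cut $(X,Y)$, with $s\in X$.} The set $X$ is connected. Otherwise, since $H$ is connected, moving a component that avoids $s$ to $Y$ would make the cut lighter. Every $Z$ with $X\subseteq Z\subseteq V\setminus\{t\}$ separates $s$ from $t$, so $d(Z)\ge d(X)$. Theorem 2 and (\ref{root}) give $c_H(X)\le c_H(V\setminus\{t\})=c(H)$. The same arguments apply to $Y$, so $(X,Y)$ is a split.

\emph{Case 2: there is no such cut.} Then the minimum $s$--$t$ cut has weight $\min\{d(s),d(t)\}$ for every pair $s,t$, and all nontrivial $s$--$t$ cuts are strictly heavier. Let $r$ maximize $d(r)$. For distinct $u,v\ne r$, the set $\{u,v\}$ defines a nontrivial $v$--$r$ cut. Thus $d(\{u,v\})>d(v)$, that is, $w(u,v)<d(u)/2$. Consequently,
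\begin{equation}\label{heavy}
\text{if $u\ne r$ has at most two neighbors, its heaviest edge goes to $r$.}
\end{equation}

We claim that $F=H-r$ is a forest. Repeatedly delete from $F$ a vertex with at most one remaining neighbor in $F$, and suppose that a nonempty set $U$ survives. By (\ref{heavy}), a deleted vertex that is not adjacent to $r$ has at least three neighbors, and so is adjacent to a vertex deleted earlier. By induction, $V\setminus U$ is connected. Contract it to one vertex.

Each $u\in U$ has at least two neighbors in $U$. If it has none outside $U$, then it has at least three in $U$, again by (\ref{heavy}). We have thus obtained a minor of $H$ in which every vertex of $U$ has degree at least three. But a graph of treewidth at most two with more than one vertex has two vertices of degree at most two. Indeed, it is a spanning subgraph of a chordal graph with no $K_4$, and that graph has two simplicial vertices. This contradiction proves the claim.

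Now partition $V\setminus\{r\}$ into nonempty sets $X,Y$ as follows. If $F$ is a tree, remove a lightest edge and let $X$ be a larger side. Otherwise let $X$ be a component of $F$ containing an edge; one exists because $H$ is not a star. In both cases $X$ is connected and $|X|\ge2$. Also, $\mu=w(X,Y)$ is the least weight of a cut of $F$. We have
\begin{equation}\label{mu}
w(X,r)\ge\mu\qquad\text{and}\qquad w(Y,r)\ge\mu.
\end{equation}
This is trivial if $F$ is disconnected. If $F$ is a tree, each side contains a leaf of $F$, and (\ref{heavy}) applies to that leaf.

Note that $d(X)=w(X,r)+\mu$. If $X\subseteq Z\subsetneq V\setminus\{r\}$, then $d(Z)\ge w(Z,r)+\mu\ge d(X)$. If $Z=V\setminus\{r\}$, then $d(Z)=w(X,r)+w(Y,r)\ge d(X)$ by (\ref{mu}). Theorem 2 and (\ref{root}) give $c_H(X)\le c(H)$. In the same way, $c_H(Y)\le c(H)$.

By (\ref{pt}), the last step in any contraction of $V\setminus\{r\}$ has time power at least $d(r)+\mu$. So $c(H)\ge d(r)+\mu$. The step $(Y,\{r\})$ has time power exactly $d(r)+\mu$, and hence $c_H(Y\cup\{r\})\le c(H)$. Finally, $Y\cup\{r\}$ is connected. This follows from (\ref{mu}) when $F$ is a tree, and from the connectivity of $H$ otherwise. Therefore $(X,Y\cup\{r\})$ is a split. $\blacksquare$

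\bigskip
\textbf{IV Proof of Theorem 4}:

\textit{Proof}: Let $H$ be the network. A component $Y$ has $d(Y)=0$, so $c_H(Y)\le c(H)$ by Theorem 2. Contracted components can be merged with time power $0$. We may therefore assume that $H$ is connected.

With at most three vertices, every sequence is optimal. In a star with center $r$, every sequence has time power at least $d(r)$, and absorbing the leaves into the center one at a time attains this value.

Otherwise find a split $(X,Y)$ by Theorem 3. Let $H/Y$ be obtained by merging $Y$ into one vertex, deleting loops and adding the weights of parallel edges. Define $H/X$ likewise. Both are connected minors of $H$ with between $3$ and $N-1$ vertices. By (\ref{root}), $c(H/Y)=c_H(X)$ and $c(H/X)=c_H(Y)$.

Solve these two instances recursively, and reroot the solutions next to the merged vertices. This gives contractions of $X$ and of $Y$, each with time power at most $c(H)$. The final step $(X,Y)$ has time power $d(X)\le c_H(X)$. The combined sequence is thus optimal.

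The sizes of the two instances satisfy $(N_1-2)+(N_2-2)=N-2$, with both summands positive. Hence at most $N-3$ splits are made in total. No weight exceeds the total weight of $H$, so the running time is polynomial. $\blacksquare$

\bigskip
\textbf{V Proof of Theorem 5}:

\textit{Proof}: With one task per job and a common deadline, Job-Selection is the Knapsack problem. This proves the last assertion.

For the others, start from a 3-SAT formula with $m$ clauses and apply the textbook reduction to Exact Cover. The elements are the variables, the clauses and the occurrences of literals. There are three kinds of sets:
\begin{itemize}
\item for each variable and truth value, the variable together with the occurrences made false by that value;
\item for each occurrence, the pair formed by it and its clause;
\item for each occurrence, its singleton.
\end{itemize}
An exact cover chooses a truth value for every variable and pairs every clause with a true occurrence. Conversely, singletons complete any such choice to an exact cover. So a cover exists if and only if the formula is satisfiable. The sets have total size $O(m)$.

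Call the elements $1,\dots,u$ and the sets $S_1,\dots,S_s$. Introduce $q=u+s$ \emph{levels}, with quotas $t_i=1$ for $i\le u$ and $t_{u+k}=|S_k|$. A task at level $i$ has deadline $D_i=t_1+\dots+t_i$. For each $k$, create the following jobs:
\begin{itemize}
\item for every $e\in S_k$, an \emph{incidence job} with two tasks of size $1$, at levels $e$ and $u+k$;
\item one \emph{filler job} with a single task of size $|S_k|$, at level $u+k$.
\end{itemize}
A task of size $p$ at level $i$ contributes $p(q+1-i)$ to the profit of its job. Put $\Pi=\sum_iD_i$. There are $n=O(m)$ jobs, and all numbers are polynomial in $n$.

For a set $J$ of jobs, let $\ell_i(J)$ be the total size of its tasks at levels at most $i$. Then $J$ is on time if and only if $\ell_i(J)\le D_i$ for all $i$. Moreover, $\pi(J)=\sum_i\ell_i(J)$. So $J$ is a solution if and only if $\ell_i(J)=D_i$ for all $i$, that is, if and only if it fills every quota exactly.

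The quota at level $u+k$ is filled exactly either by the filler job alone, or by all the incidence jobs of $S_k$ without the filler. The quotas at the levels $e\le u$ then say that the sets $S_k$ of the second kind form an exact cover. This proves NP-hardness. Under ETH, 3-SAT has no $2^{o(m)}$-time algorithm \cite{ipz}, which gives the lower bound. $\blacksquare$

\bigskip
\textbf{VI Proof of Theorem 6}:

\textit{Proof}: \emph{The network.} Let $\Delta$ be the largest deadline, and let $\delta_j$ be the smallest deadline in job $j$. Put
$$B=n\Delta,\qquad \Phi=\sum_vp(v)+B\sum_j\pi_j,\qquad E=\Phi+\Delta,\qquad M=(n+2)E+1.$$
Path $j$ runs from $a$ through the tasks of job $j$, in nondecreasing order of deadline, to $b$. In this direction, the edge entering a task $v$ has weight $M-\delta(v)$. The edge entering $b$ has weight $M-\delta_j-B\pi_j$. Since $B\pi_j\ge\Delta$, the weights are nonincreasing along each path. They all lie in $[M-E,M]$.

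If the edges entering and leaving a task $v$ have weights $w^-(v)$ and $w^+(v)$, put
$$f(v)=p(v)+w^-(v)-w^+(v)\ge1.$$
By telescoping, these values sum to $\Phi$ over all tasks. Put
$$f(b)=M+B\Pi-\Phi\ge M-E\ge1,$$
and let $f(a)$ be the sum of all other vertex weights and all edge weights. Finally, set
$$K=d(a)+M=f(a)+\sum_j(M-\delta_j)+M.$$
Then $d(a)<K$, and $d(v)\le f(a)<K$ for $v\ne a$. The bound on $K$ is clear.

\emph{The cost of a step.} A \emph{prefix set} is a set $A$ with $a\in A$ and $b\notin A$ that meets each path in an initial segment. Let $p(A)$ be the total size of its tasks, and let $J(A)$ be the set of jobs all of whose tasks lie in $A$. Adding the next task $v$ of a path changes $d$ by $f(v)-w^-(v)+w^+(v)=p(v)$. Hence $d(A)=d(a)+p(A)$.

Suppose that $A$ and $A\cup Z$ are prefix sets, where $Z$ is a segment of one path, disjoint from $A$, with first task $v$. By (\ref{pt}),
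\begin{equation}\label{absorb}
P_T(A,Z)=d(a)+p(A\cup Z)+M-\delta(v)=K+p(A\cup Z)-\delta(v).
\end{equation}

Next, a prefix set $A$ cuts exactly one edge of path $j$. This edge has weight $M-\delta_j$ if $A$ contains no task of $j$, and weight $M-\delta_j-B\pi_j$ if $j\in J(A)$. In the remaining case, its weight falls short of $M-\delta_j$ by an amount in $[0,\Delta-1]$. Since $f(V)=f(a)+M+B\Pi$, we obtain
$$P_T(A,V\setminus A)=f(V)+w(A,V\setminus A)=K+B\bigl(\Pi-\pi(J(A))\bigr)-\eta$$
for some $0\le\eta<B$. Profits are integers, so
\begin{equation}\label{last}
P_T(A,V\setminus A)\le K\quad\Longleftrightarrow\quad\pi(J(A))\ge\Pi.
\end{equation}

\emph{From a solution to a sequence.} Let $J$ be on time with $\pi(J)\ge\Pi$. Absorb its tasks into the group of $a$ one at a time, by nondecreasing deadline, breaking ties within a job in path order. All these groups are prefix sets. Just after $v$ is absorbed, the absorbed tasks have deadlines at most $\delta(v)$, and hence total size at most $\delta(v)$. By (\ref{absorb}), each step has time power at most $K$.

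Let $A$ be the resulting group. Contract $V\setminus A$ in any order. These steps do not involve the free indices of $a$, so each has time power at most $f(a)<K$, by the choice of $f(a)$. The last step $(A,V\setminus A)$ has time power at most $K$ by (\ref{last}).

\emph{From a sequence to a solution.} Let $Q$ be any sequence with $P_T(Q)\le K$. The choice of $M$ gives
\begin{equation}\label{budget}
f(a)+(n+2)(M-E)>f(a)+(n+1)M\ge K.
\end{equation}
Each edge weight, and also $f(b)$, is at least $M-E$. So a step that involves the free indices of $a$ involves at most $n+1$ edges. If it also involves the free indices of $b$, it involves at most $n$ edges.

Consider the step $(A,Y)$ with $a\in A$ and $b\in Y$. It involves at least one edge of each of the $n$ paths, hence exactly one. A vertex in the third part would force two involved edges on its path. Therefore $Y=V\setminus A$, and $A$ is a prefix set. By (\ref{last}), $\pi(J(A))\ge\Pi$.

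Now consider an earlier step $(A',Z)$ with $a\in A'$. Here $b$ lies in the third part. Each path has at least one involved edge, and a path meeting $Z$ has at least two. Thus $Z$ meets exactly one path, this path has exactly two involved edges, and all other paths have exactly one. It follows that $A'$ and $A'\cup Z$ are prefix sets and that $Z$ is a segment. Its first task has the smallest deadline in $Z$, so (\ref{absorb}) gives
\begin{equation}\label{deadline}
p(A'\cup Z)\le\delta(z)\qquad\text{for all }z\in Z.
\end{equation}

Every task of $A$ joins the group of $a$ in such a step. Given $\theta\ge0$, suppose that $A$ has a task with deadline at most $\theta$, and take the last step $(A',Z)$ that absorbs one. All such tasks of $A$ lie in $A'\cup Z$. By (\ref{deadline}), their total size is at most $\theta$. Hence $J(A)$ is on time, and it is a solution. $\blacksquare$

\bigskip
\textbf{VII Proof of Theorem 7 and Corollary 1}:

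\textit{Proof}: Combine Theorems 5 and 6. The network has between $n+2$ and $2n+2$ vertices, and all its weights are less than $K$. If every job has one task, its graph is $K_{2,n}$. This proves Theorem 7.

Adding a vertex raises treewidth by at most one. Deleting $a$ from a two-hub network leaves a tree, so the network has treewidth at most two and its closure has treewidth at most three. Likewise, the closure of a forest has treewidth at most two. Corollary 1 now follows from Theorems 4 and 7 and the rerooting in (\ref{root}). $\blacksquare$

\bigskip
\textbf{VIII Proof of Theorem 8}:

\textit{Proof}: Take $(G,K)$ from Theorem 6, for a Job-Selection instance with polynomially bounded numbers. Form a unit network $G_L$ from $LG$ by subdividing each dummy index once and moving each free index to its own new pendant vertex. Each new vertex can be placed with its neighbors in a new leaf bag of a tree decomposition of $G$. So $G_L$ has treewidth at most two. It has $N\le sL$ vertices, where $s$ is $|V(G)|$ plus the total weight of $G$.

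Theorem 1, with singleton groups, gives $c(G_L)\ge Lc(G)$. Thus $c(G)>K$ implies $c(G_L)\ge KL+L$.

If $c(G)\le K$, absorb each new vertex into the group of one of its neighbors. The group of an old vertex $v$ keeps order $Ld(v)$, where $d$ is measured in $G$. Each of these steps therefore has time power $Ld(v)+1\le KL$. The remaining network is $LG$, so $c(G_L)\le KL$.

Suppose that an algorithm has ratio $2^{N^{1-\varepsilon}}$ for either cost. When $c(G)\le K$, its output $Q$ satisfies, by (\ref{opn}),
$$P_T(Q)\le KL+N^{1-\varepsilon}+\log_2N.$$
Choose $L=s^h$ with $h=\lceil2/\varepsilon\rceil$. Then $N^{1-\varepsilon}\le L^{(1+1/h)(1-\varepsilon)}\le L^{1-\varepsilon/2}$. So $P_T(Q)<KL+L$ once $s$ exceeds a constant depending on $\varepsilon$; smaller instances can be solved directly. Comparing $P_T(Q)$ with $KL+L$ decides Job-Selection in polynomial time. $\blacksquare$

\bigskip
\textbf{IX Proof of Theorem 9}:

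\textit{Proof}: \emph{The network.} Put $R=KL$ and $C=KL+L$. A \emph{wall} has vertices $(i,k)$ for $1\le i\le R$ and $1\le k\le2C$. Its \emph{row edges} join $(i,k)$ to $(i,k+1)$. Its \emph{rungs} join $(i,2k)$ to $(i+1,2k-1)$, for $i<R$ and $k\le C$. The $R$ rows are disjoint paths. So are the $C$ \emph{columns}
\begin{equation}\label{column}
(R,2k),\ (R,2k-1),\ (R-1,2k),\ (R-1,2k-1),\ \dots,\ (1,2k),\ (1,2k-1),
\end{equation}
and every column meets every row. The wall has maximum degree at most three. It is drawn in the plane by its coordinates. The \emph{left ends} $(i,1)$ lie in order on its outer face and have degree at most two.

Take one wall $W_v$ for each vertex $v$ of $G$. In $LG$, the vertex $v$ has $Ld(v)\le R$ indices. Assign them to distinct rows of $W_v$, placing the dummy indices in their cyclic order around $v$ in a plane drawing of the multigraph $LG$. For each dummy index, join the left ends of its two rows by an edge. Put each free index on the left end of its row. The result $G'$ is a planar unit network with $2RC|V|$ tensors, each of order at most three.

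\emph{The upper bound.} Contract each wall one vertex at a time, taking the columns $k=C,C-1,\dots,1$, each in the order (\ref{column}). The growing group always meets each row in a final segment, possibly empty. So each row, with the index attached to it, contributes at most one to the order of the group. At most one rung leaves the group. Its order is therefore at most $R+1$, and each step has time power at most $R+4$. After all walls are contracted, the network is $LG$. Hence $c(G)\le K$ implies $c(G')\le KL+4$.

\emph{The lower bound.} Let $Q'$ be a sequence of $G'$ with $P_T(Q')<C$. We show that $c(G)\le K$. For each $v$, let $X_v$ be an inclusion-minimal group of $Q'$ that contains a whole column of $W_v$. It is not a singleton, so it is formed by a step $(Y,Z)$. By (\ref{pt}), $d(X_v)<C$.

This step involves fewer than $C$ indices, so some column of $W_v$ has no involved edge. That column lies within one part of the step. By minimality it lies in neither $Y$ nor $Z$, and so it avoids $X_v$. Every row of $W_v$ therefore meets both $X_v$ and its complement. Thus the row edges of $W_v$ contribute at least $R$ to $d(X_v)$.

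We claim that the groups $X_v$ are pairwise disjoint. Otherwise $X_u\subseteq X_v$ for some $u\ne v$, and then $X_v$ meets every row of $W_u$. At least $L$ of these rows carry a free index, since $f(u)\ge1$. Each such row contributes to $d(X_v)$: through its free index if it lies within $X_v$, and through a row edge otherwise. This gives $d(X_v)\ge R+L=C$, a contradiction.

Route each dummy index of $LG$ along its two rows and the edge joining them. Route each free index along its row, including the free index at the left end. These routes share no index, and $X_v$ meets every row of $W_v$. Theorem 1 gives
$$Lc(G)=c(LG)\le P_T(Q')<(K+1)L.$$
Since $c(G)$ is an integer, $c(G)\le K$. $\blacksquare$

\bigskip
\textbf{X Proof of Theorem 10}:

\textit{Proof}: For the first two parts, take $(G,K)$ from Theorem 6, for a Job-Selection instance with polynomially bounded numbers. This pair satisfies the hypotheses of Theorem 9.

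(1) With $L=5$, Theorem 9 gives $c(G')\le5K+4$ if and only if $c(G)\le K$. For every planar graph of maximum degree at most four, one can construct in polynomial time a subdivision that is a subgraph of the square grid \cite{tt}. Let $G''$ be such a subdivision of $G'$, with no free indices on the new vertices. Theorem 1, with singleton groups, gives $c(G'')\ge c(G')$. Conversely, the new vertices on each edge can be absorbed successively into one of its ends, with time power at most $4$. So $c(G'')\le\max\{c(G'),4\}$, and the threshold $5K+4$ works for $G''$ as well.

(2) Put $s=2|V(G)|K(K+1)$ and $L=s^h$, where $h=\lceil1/\varepsilon\rceil$. The network $G'$ has $N=L^{2+1/h}$ vertices, so $N^{1/2-\varepsilon}\le L^{1-\varepsilon}$. If $c(G)\le K$, then by (\ref{opn}) an algorithm with the stated ratio, for either cost, returns a sequence $Q$ with
$$P_T(Q)\le KL+4+L^{1-\varepsilon}+\log_2N<KL+L,$$
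provided that $s$ exceeds a constant depending on $\varepsilon$. If $c(G)>K$, every sequence has time power at least $KL+L$. As in the proof of Theorem 8, this decides Job-Selection in polynomial time.

(3) By \cite{lt}, the vertices of a $k$-vertex planar graph can be partitioned in polynomial time into sets $U_1,U_2,S$, with no edge between $U_1$ and $U_2$, such that $|U_1|,|U_2|\le2k/3$ and $|S|\le3\sqrt k$. For $k$ above an absolute constant, both $U_1$ and $U_2\cup S$ have at most $3k/4$ vertices. At most $9\sqrt k$ edges join them when the maximum degree is three.

Divide the network recursively in this way, dividing sets of bounded size arbitrarily. Contract along the resulting tree. A dummy index involved in a step is cut by the corresponding division or by one of its ancestors. Summing a geometric series, there are $O(\sqrt N)$ such indices. So this sequence has time power at most $f(V)+O(\sqrt N)$. The last step of every sequence involves all $f(V)$ free indices. By (\ref{opn}), both costs are within a factor $2^{O(\sqrt N)}$ of their optima. $\blacksquare$

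\end{document}
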